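\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{Characterizing and Crossing the Density Chasm\\ in Noise-Contrastive Estimation}
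\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation (NCE) fits an unnormalized model by classifying data against noise. It breaks down when the two distributions are far apart, a failure known as the density chasm. For exponential families, earlier work repaired the optimization of the population loss and left open how many samples the problem requires. We determine this number, over all estimators. Consider a well-conditioned family with $d\ge2$ parameters, data and noise at distance $R$, and bounds $M_1,M_2,\dots$ on the derivatives of the family between them. Outside a countable set of thresholds, which we identify, the number of samples needed for relative error $\eps$ is either $\Theta(dR^{2k})$ for an integer $k$, or $d\exp(\Theta(R^2))$. The cost is polynomial for every $\eps$ if and only if $\sum_j M_j/M_{j+1}=\infty$, which is the Denjoy--Carleman condition for quasi-analyticity. The polynomial rates are attained by \emph{extrapolated NCE}, which combines the solutions of a few well-conditioned convex problems and needs no overlap between the two samples.
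\end{abstract}

\section{Introduction}

Noise-contrastive estimation \cite{NCE} learns a distribution $P_*$ through its density ratio with respect to a noise distribution $Q$. The ratio is read off a classifier trained to tell the two apart, so no partition function has to be computed.

The method works poorly when $\KL(P_*\|Q)$ is large. Rhodes, Xu and Gutmann \cite{TRE} named this the \emph{density chasm}. Liu, Rosenfeld, Ravikumar and Risteski \cite{LRRR} asked whether the difficulty is statistical or algorithmic, and studied the case where $P_*$ and $Q$ lie in one exponential family. They showed that the population loss can be exponentially flat. They also showed that normalized gradient descent on an exponential loss, eNCE, converges in polynomially many steps when it is given exact gradients.

With samples, a second obstacle appears. Take $Q=N(0,I)$ and $P_*=N(Re_1,I)$, and draw $n$ points from each. With probability at least $1-2ne^{-R^2/8}$, the hyperplane $x_1=R/2$ separates the two samples, and then neither the empirical NCE loss nor the empirical eNCE loss has a minimizer. This may be a defect of classification losses. It may also be that no general method can recover a density ratio from samples that do not overlap.

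We show that the answer depends on the smoothness of the family, and we find the exact boundary. Bounds on finitely many derivatives, as assumed in \cite{LRRR}, do not prevent an exponential sample complexity, whatever the loss, the optimizer or the telescoping scheme. Bounds on all derivatives give polynomial sample complexity at every relative accuracy exactly when they define a quasi-analytic class.

The reason is that a polynomial number of samples reveals a definite number of derivatives of the family at $Q$ and at $P_*$, and nothing else. The $k$-th derivative becomes visible at $n\asymp dR^{2k-2}$. The unknown parameter is an integral across the chasm, so estimating it is a quadrature problem with data at the two endpoints. We prove that the minimax error converges to the error of the best such quadrature rule, with the exact constant, and that a simple variant of NCE attains it.

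\subsection{Related Work}

Existing finite-sample and asymptotic analyses of NCE concern particular estimators. Lee et al.\ \cite{LPSR} show that NCE with moment-matched Gaussian noise can be exponentially inefficient. Ryu, Shah and Wornell \cite{RSW} give finite-sample guarantees for a range of contrastive losses in bounded families, and Micaletto \cite{Mic} bounds the error of the estimated normalizing constant in terms of the overlap. Telescoping \cite{TRE} inserts intermediate distributions, called waymarks, and Chehab, Hyv\"arinen and Risteski \cite{CHR} analyze such paths for normalizing constants. For fixed $P_*$ and $Q$ with an unknown base measure, logistic regression is efficient as $n\to\infty$ \cite{BRW}. Our results concern the long range of sample sizes before this limit applies.

Without structure, a cost exponential in the KL divergence is known for importance sampling \cite{CD}, for partition functions \cite{BS}, and for certifying mutual information \cite{MS}. Baliga \cite{Bal} obtains nonparametric learning rates from curvature and covariance conditions on the sample space. We assume nothing about the sample space and use only the values of the sufficient statistics.

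Several ingredients of our estimator are known. Extrapolating a free energy from cumulants goes back to Zwanzig \cite{Zwa}. The closest precursor is Hummer and Szabo \cite{HS}, who combine cumulants at two end states to compute the free energy difference between known energy functions. Barvinok's method \cite{Bar} controls such extrapolations through zero-free regions. We use the moment-averaging path of \cite{GMS}, the importance-sampling loss of \cite{PGH,KLIEP}, and the link between estimation and optimal recovery \cite{Don}. To our knowledge, the lower bounds, the exact risk and the quasi-analytic characterization are new.

\section{Preliminaries}

\paragraph{Exponential family.}
Let $T$ be a statistic with values in $\R^d$. As in \cite{LRRR}, the noise belongs to the family, and we place it at the origin:
\[
\frac{dP_\theta}{dQ}=\exp\big(\ip{\theta}{T}-A(\theta)\big),\qquad A(\theta)=\log\E_Q e^{\ip{\theta}{T}},\qquad P_*=P_{\theta_*}.
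\]
Write $\mu(\theta)=\nabla A(\theta)$ for the mean of $T$ and $\Sigma(\theta)=\nabla^2A(\theta)$ for its covariance, the Fisher matrix. All norms are Euclidean or operator norms.

\paragraph{The estimation problem.}
An estimator sees the values of $T$ on $n$ independent samples from $Q$ and $n$ from $P_*$, and outputs $\hat\theta$. This covers NCE and eNCE with any optimizer or regularizer. It also covers telescoping with any waymarks built from the samples. Corollary~\ref{cor:oracle} treats learners that know $Q$ and choose where to evaluate $T$.

\paragraph{The path across the chasm.}
Let $\Delta=\mu(\theta_*)-\mu(0)$, and let $R\ge1$ be a known bound on $\|\Delta\|$. We consider a smooth curve $\theta:[0,1]\to\R^d$ from $0$ to $\theta_*$ with
\[
\mu(\theta(t))=\mu(0)+t\Delta,\qquad\text{so that}\qquad \theta'(t)=\Sigma(\theta(t))^{-1}\Delta .
\]
Fix positive numbers $M=(M_1,M_2,\dots)$ with $M_1<1$.

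\begin{assumption}[Well-conditioned Fisher matrix]\label{as:cond}
At every $\theta$ within distance less than $1$ of the curve, $A(\theta)$ is finite and $\|\Sigma(\theta)^{-1}-I\|\le M_1$.
\end{assumption}

\begin{assumption}[Smooth change in the Fisher matrix]\label{as:smooth}
$\|\theta^{(j)}(t)\|\le RM_j$ for all $j\ge2$ and $t\in[0,1]$.
\end{assumption}

A condition number $\kappa$ corresponds, after rescaling $T$, to $M_1=(\kappa-1)/(\kappa+1)$. Assumption~\ref{as:smooth} says that the Fisher matrix varies on the scale of the whole path. This is the natural scaling for a system with $N\asymp R^2$ components (Section~\ref{sec:example}). Differentiating $\KL(P_{\theta}\|Q)=\ip{\theta}{\mu(\theta)}-A(\theta)$ along the curve gives
\begin{equation}\label{eq:kl}
\KL(P_*\|Q)=\int_0^1\ip{\theta(t)}{\Delta}\,dt\asymp\|\Delta\|^2 .
\end{equation}

Let $\cC(M,d,R)$ be the set of problems that satisfy both assumptions. The minimax relative error and the sample complexity are
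\[
\Risk(n,d,R)=\inf_{\hat\theta}\ \sup_{\cC(M,d,R)}\frac{\E\|\hat\theta-\theta_*\|}{R},\qquad
n_*(\eps,d,R)=\min\{n:\Risk(n,d,R)\le\eps\}.
\]

\paragraph{Quadrature thresholds.}
Let $\cG$ be the set of smooth $g:[0,1]\to\R$ with $g(0)=0$ and $\sup|g^{(j)}|\le M_j$ for all $j\ge1$. It is convex and symmetric, and it is compact in $C^\infty$ by the Arzel\`a--Ascoli theorem. The \emph{profile} of a problem is
\begin{equation}\label{eq:profile}
G(t)=\big(\theta(t)-t\Delta\big)/R .
\end{equation}
The assumptions give $\ip{u}{G}\in\cG$ for every unit vector $u$, and we have $\theta_*=\Delta+RG(1)$.

\begin{definition}[Thresholds]
For $k\in\{0,1,2,\dots,\infty\}$, let
\[
\eps_k=\max\big\{g(1):\ g\in\cG,\ g^{(j)}(0)=g^{(j)}(1)=0\text{ for all integers }1\le j\le k\big\}.
\]
\end{definition}

We have $\eps_0=M_1$, and $\eps_k$ decreases to $\eps_\infty$ by compactness. For finite $k$, taking $g'$ to be a small multiple of $t^k(1-t)^k$ shows that $\eps_k>0$.

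Call $M$ \emph{regular} if the ratios $r_j=M_j/(jM_{j-1})$, $j\ge2$, are nondecreasing and tend to infinity, however slowly. Bounded $r_j$ would describe analytic functions. Our upper bounds hold for every $M$, and our lower bounds hold for regular $M$. The next lemma is a form of the Denjoy--Carleman theorem and is proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:dc}
For regular $M$, $\eps_\infty=0$ if and only if $\sum_jM_j/M_{j+1}=\infty$.
\end{lemma}

Throughout, the positive constants $c,C,R_0$ may depend on $M$, $k$ and $\eps$. They never depend on $d$, $n$ or $R$.

\section{Overview of results}

Our results combine into the following statement.

\begin{theorem}[Sample complexity of the density chasm]\label{thm:main}
Let $M$ be regular and $\eps>0$. For all $d\ge2$ and $R\ge R_0$,
\[
n_*(\eps,d,R)=
\begin{cases}
\Theta\big(d\,R^{2k-2}\big) & \text{if }\eps_k<\eps<\eps_{k-1}\text{ for an integer }k\ge1,\\[2pt]
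d\,\exp\big(\Theta(R^2)\big) & \text{if }\eps<\eps_\infty .
\end{cases}
\]
The second case is empty if and only if $\sum_jM_j/M_{j+1}=\infty$. Moreover, as $R\to\infty$, with $d\ge2$ varying arbitrarily,
\[
\Risk(n,d,R)\longrightarrow\eps_k\qquad\text{whenever}\qquad dR^{2k-2}\ll n\ll dR^{2k}.
\]
\end{theorem}

For example, if $r_j=(\log j)^\beta$, every relative accuracy has polynomial cost when $\beta\le1$. When $\beta>1$, some fixed accuracy has exponential cost. Since $\eps_k>0$ for finite $k$, no sample size $d\cdot\mathrm{poly}(R)$ gives error $o(R)$, which is why we measure error relative to $R$.

\paragraph{A statistical barrier:}
Section~\ref{sec:lower} proves the lower bounds. The hard families look Gaussian near $Q$ and near $P_*$, and bend in a hidden direction in between. They satisfy the assumptions of \cite{LRRR} with polynomial constants. Hence the population eNCE loss can be optimized in polynomially many steps on problems for which every estimator needs exponentially many samples.

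\paragraph{Crossing the chasm by extrapolation:}
Section~\ref{sec:upper} introduces extrapolated NCE. It contrasts each sample with slightly contaminated versions of itself, and combines the $2k$ solutions linearly. Its limiting error is $\eps_k$, so it is minimax optimal including the constant.

\paragraph{Optimality of eNCE in the exponential case:}
Section~\ref{sec:ence} shows that $d\exp(O(R^2))$ samples always suffice for eNCE. Below $\eps_\infty$, no method improves on this by more than the constant in the exponent.

\section{Statistical hardness of the density chasm}\label{sec:lower}

In this section $M$ is regular, $d\ge2$, $k\in\{0,1,\dots,\infty\}$ and $0<\eps<\eps_k$. We want an exponential family whose profile is nearly extremal for $\eps_k$. The main difficulty is that Laplace's method realizes a given profile only up to an error, and this error must respect the bounds $M_j$ for all $j$ at once. We therefore start from a profile that is much smoother than $M$ requires.

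A \emph{weight sequence} is $m_0=1$, $m_j=\rho_1\cdots\rho_j$, where $1=\rho_1\le\rho_2\le\cdots$. We write $m\prec M$ if $\sup_jL^jj!\,m_j/M_j<\infty$ for every $L>0$.

\begin{lemma}[Smooth near-extremal profiles]\label{lem:profile}
There are $f\in C^\infty(\R)$, a weight sequence $m\prec M$, and $\delta,B>0$ such that:
\begin{enumerate}
\item[(a)] $|f|\le(1-\delta)M_1$ on $\R$, and $|f^{(j)}|\le(1-\delta)M_{j+1}$ on $[0,1]$ for all $j\ge1$;
\item[(b)] $|f^{(j)}|\le B^jj!\,m_j$ on $\R$ for all $j\ge1$;
\item[(c)] $f^{(j)}(0)=f^{(j)}(1)=0$ for $0\le j<k$, and if $k=\infty$ then $f$ vanishes near $0$ and near $1$;
\item[(d)] $\int_0^1f>\eps$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:profile}.

\textbf{Setup -- a bent Gaussian family:}
Let $g(t)=\int_0^tf$. For a unit vector $v\perp e_1$, take $T(x)=x$ on $\R^d$ and the base density
\[
h_v(x)=\exp\Big(-\tfrac12\|x\|^2-R\,g(x_1/R)\,\ip{v}{x}\Big).
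\]
Tilt $h_v$ by the parameter $Rt\,e_1+Rg(t)\,v+\zeta_1e_1+\zeta_2v$, where $t\in[0,1]$ and $\zeta\in\R^2$. Write $x=(Rt+y)e_1+zv+x'$ with $x'\perp e_1,v$. Under the tilted law, $x'$ is standard Gaussian and independent of $(y,z)$. With respect to the standard Gaussian measure $\gamma$ on $\R^2$, the pair $(y,z)$ has density
\begin{equation}\label{eq:local}
\exp\big(-yzF(t,y)+\zeta_1y+\zeta_2z-\Psi(t,\zeta)\big),\qquad F(t,y)=\int_0^1f(t+ry/R)\,dr,
\end{equation}
where $\Psi$ is the log normalizer. It is finite because $|F|\le M_1<1$, and it is nonnegative by Jensen's inequality.

Let $\zeta(t)$ minimize $\Psi(t,\cdot)$, so that $(y,z)$ has mean zero. The tilt by
\[
\phi(t)=Rt\,e_1+Rg(t)\,v+\zeta_1(t)\,e_1+\zeta_2(t)\,v
\]
then has mean exactly $Rt\,e_1$. The noise $Q_v$ is the tilt by $\phi(0)$, and the data distribution $P_v$ is the tilt by $\phi(1)$. For this problem $\Delta=Re_1$ and $\theta(t)=\phi(t)-\phi(0)$.

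\subsection{Properties of the bent family}

The first property, proved in Appendix~\ref{app:member}, is that the correction $\zeta$ is negligible to all orders.

\begin{lemma}[Membership]\label{lem:member}
For $R\ge R_0$, the minimizer $\zeta(t)$ is unique and smooth, and $\|\zeta(t)\|\le C$. The problem $(Q_v,P_v)$ satisfies Assumptions~\ref{as:cond} and~\ref{as:smooth}, even with every $M_j$ replaced by $(1-\delta/2)M_j$.
\end{lemma}

The second is that a sample says very little about $v$. Put $\iota=R^{-2k}$ if $k$ is finite and $\iota=e^{-cR^2}$ if $k=\infty$.

\begin{lemma}[Gaussian appearance at both ends]\label{lem:info}
For $R\ge R_0$, both $\KL(Q_v\,\|\,N(0,I))$ and $\KL(P_v\,\|\,N(Re_1,I))$ are at most $C\iota$.
\end{lemma}

\begin{proof}
Let $s\in\{0,1\}$ be the endpoint, let $D=yF(s,y)$, and take expectations under \eqref{eq:local} at $(s,\zeta(s))$. Since $(y,z)$ has mean zero and $\Psi\ge0$, the divergence is at most $-\E[zD]$. Given $y$, the variable $z$ is Gaussian with mean $\zeta_2-D$. Hence $\zeta_2=\E D$, and
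\[
-\E[zD]=\E D^2-(\E D)^2\le\E D^2 .
\]
Because $\Psi\ge0$, $\|\zeta\|\le C$ and $|F|\le M_1$, the Lebesgue density of $y$ is at most $Ce^{-cy^2}$. If $k$ is finite, Taylor's theorem and Lemma~\ref{lem:profile} give $|f(u)|\le C|u-s|^k$ on $\R$, so $|D|\le C|y|^{k+1}R^{-k}$. If $k=\infty$, then $|D|\le|y|$, and $D=0$ for $|y|\le cR$. In both cases $\E D^2\le C\iota$.
\end{proof}

\subsection{Lower bounds on all estimators}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M$ be regular, $k\in\{0,1,\dots,\infty\}$ and $0<\eps<\eps_k$. For all $d\ge2$, $n\ge1$ and $R\ge R_0$,
\[
\Risk(n,d,R)\ \ge\ \eps-C\sqrt{n\iota/d}\,.
\]
\end{theorem}

\begin{proof}
Draw $v$ uniformly from $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. The two Gaussians in Lemma~\ref{lem:info} do not depend on $v$. So the mutual information $\mathcal I$ between $v$ and the $2n$ samples is at most $Cn\iota$.

By Lemma~\ref{lem:member}, $\|\theta_*/R-e_1-g(1)v\|\le C/R$. Given an estimator, let $\hat u$ be the projection of $\hat\theta/R-e_1$ onto the unit ball. This ball contains $g(1)v$, so
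\begin{equation}\label{eq:loss}
\frac{\|\hat\theta-\theta_*\|}{R}\ \ge\ \|\hat u-g(1)v\|-\frac CR\ \ge\ g(1)-\ip{\hat u}{v}-\frac CR .
\end{equation}
For fixed $u$ in the unit ball, $\E e^{b\ip uv}\le e^{b^2/(2(d-1))}$. The Donsker--Varadhan inequality therefore gives $b\,\E\ip{\hat u}{v}\le\mathcal I+b^2/(2(d-1))$ for all $b>0$, that is,
\[
\E\ip{\hat u}{v}\le\sqrt{2\mathcal I/(d-1)}\le C\sqrt{n\iota/d}.
\]
Finally, $g(1)-C/R>\eps$ for large $R$, by Lemma~\ref{lem:profile}(d).
\end{proof}

Two consequences are proved in Appendix~\ref{app:cor}. The first concerns the assumptions of \cite{LRRR}. These require, on a bounded convex parameter set, that $A$ be Lipschitz, and that the extreme singular values of $\E_\theta[(T,-1)(T,-1)^\top]$ be bounded above and below and change at a bounded rate.

\begin{corollary}\label{cor:source}
There are absolute constants $c,R_0>0$ such that the following holds for $R\ge R_0$. There are two problems with $d=2$ that satisfy the assumptions of \cite{LRRR} with constants polynomial in $R$, and every estimator using $n\le e^{cR^2}$ samples has $\E\|\hat\theta-\theta_*\|\ge cR$ on one of them.
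\end{corollary}

The second shows that knowing the noise density, or adapting the noise during training, does not help as long as the sufficient statistics are treated as a black box.

\begin{corollary}\label{cor:oracle}
The bound of Theorem~\ref{thm:lower} also holds in the following model. The sample space is finite, and the learner knows that $Q$ is uniform on it. The learner receives $n$ points from $P_*$ with their values of $T$, and may evaluate $T$ at $n$ further points chosen adaptively.
\end{corollary}

\section{Extrapolated NCE for smooth families}\label{sec:upper}

We cannot sample from $P_{\theta(t)}$ for $0<t<1$. However, the mixture $(1-t)Q+tP_*$ has the same mean of $T$, and the importance-sampling form of NCE \cite{PGH,KLIEP} uses its target only through that mean. Let $\hE_0$ and $\hE_1$ denote averages over the noise sample and the data sample. For $s\in\{0,1\}$ and $t\in[0,1]$, define the convex loss
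\begin{equation}\label{eq:loss-st}
\hat L_{s,t}(\eta,\alpha)=\hE_s\big[e^{\ip{\eta}{T}-\alpha}\big]-\big((1-t)\hE_0+t\hE_1\big)\big[\ip{\eta}{T}-\alpha\big].
\end{equation}
Its population version is minimized at $\eta=\theta(t)-\theta(s)$. When $|t-s|\lesssim1/R$ this vector has bounded norm, so the subproblem has no chasm.

\begin{definition}[Extrapolated NCE of order $k$]\label{def:alg}
Let $\hat\Delta=\hE_1T-\hE_0T$. For each $s\in\{0,1\}$:
\begin{enumerate}
\item For $i=1,\dots,k$, set $t_i=|s-i/(8kR)|$, and minimize $\hat L_{s,t_i}$ over $\|\eta\|\le1$, $\alpha\in\R$, to obtain $\hat\eta_{s,t_i}$.
\item Let $\pi_s:\R\to\R^d$ be the polynomial of degree at most $k$ with $\pi_s(s)=0$ and $\pi_s(t_i)=\big(\hat\eta_{s,t_i}-(t_i-s)\hat\Delta\big)/R$.
\end{enumerate}
With the weights of Lemma~\ref{lem:quad} for $\ell(g)=g(1)$, output
\[
\hat\theta=\hat\Delta+R\sum_{s\in\{0,1\}}\sum_{j=1}^kw_{s,j}\,\pi_s^{(j)}(s).
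\]
\end{definition}

The weights depend only on $M$ and $k$. The cost is that of $2k$ convex programs in $d+1$ variables, which is polynomial in $n$ and $d$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $M$, every integer $k\ge1$, all $d,n,R\ge1$ and every problem in $\cC(M,d,R)$, extrapolated NCE of order $k$ satisfies
\[
\frac{\E\|\hat\theta-\theta_*\|}{R}\ \le\ \eps_k+\frac CR+C\,R^{k-1}\sqrt{\frac dn}\,.
\]
\end{theorem}

The proof has two ingredients. The first is a case of Smolyak's lemma on the optimality of linear methods \cite{Bak}.

\begin{lemma}[Optimal quadrature]\label{lem:quad}
Let $\ell$ be a linear functional that is bounded on $\cG$. Let $\eps_k(\ell)$ be its supremum over those $g\in\cG$ whose derivatives of orders $1,\dots,k$ vanish at $0$ and $1$. There are weights $w_{s,j}$ such that
\[
\Big|\ell(g)-\sum_{s\in\{0,1\}}\sum_{j=1}^kw_{s,j}\,g^{(j)}(s)\Big|\le\eps_k(\ell)\qquad\text{for all }g\in\cG .
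\]
\end{lemma}

\begin{lemma}[Accuracy near the endpoints]\label{lem:local}
If $|t-s|\le1/(8R)$, then $\E\|\hat\eta_{s,t}-(\theta(t)-\theta(s))\|\le C\sqrt{d/n}$.
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G$ be the profile \eqref{eq:profile}, and let $p_s$ be the Taylor polynomial of $G-G(s)$ of degree $k$ at $s$. At each node,
\[
\|G(t_i)-G(s)-p_s(t_i)\|\le M_{k+1}R^{-k-1}.
\]
Also $\E\|\hat\Delta-\Delta\|\le C\sqrt{d/n}$ by Assumption~\ref{as:cond}. With Lemma~\ref{lem:local}, this gives
\[
\E\|\pi_s(t_i)-p_s(t_i)\|\le C\big(R^{-k-1}+R^{-1}\sqrt{d/n}\big).
\]
The polynomial $\pi_s-p_s$ has degree at most $k$ and vanishes at $s$, and the nodes have spacing $1/(8kR)$. By Lagrange's formula, its $j$-th derivative at $s$ is a linear combination of its values at the nodes, with coefficients of size at most $CR^j$. So for $1\le j\le k$,
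\begin{equation}\label{eq:jets}
\E\|\pi_s^{(j)}(s)-G^{(j)}(s)\|\le C\big(R^{-1}+R^{k-1}\sqrt{d/n}\big).
\end{equation}
Lemma~\ref{lem:quad}, applied to $\ip uG$ for every unit vector $u$, gives $\|G(1)-\sum_{s,j}w_{s,j}G^{(j)}(s)\|\le\eps_k$. Since $\theta_*=\Delta+RG(1)$, the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $Jg\in\R^{2k}$ list the endpoint derivatives. By Hermite interpolation with small polynomials, $0$ is an interior point of the convex set $J\cG$. The function $y\mapsto\sup\{\ell(g):g\in\cG,\ Jg=y\}$ is finite and concave on this set, so it has a supergradient $w$ at $0$. Thus $\ell(g)\le\eps_k(\ell)+\ip{w}{Jg}$ on $\cG$. Applying this to $-g$ gives the other inequality.
\end{proof}

For Lemma~\ref{lem:local} we need a lower bound on the empirical curvature. Fix $s$, and write $X=T-\mu(\theta(s))$ and $U=(X,-1)$. Replacing $T$ by $X$ in \eqref{eq:loss-st} only reparametrizes $\alpha$. We may therefore write the exponent as $\ip\tau U$ with $\tau=(\eta,\alpha)$.

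Let $\lambda=1/(1-M_1)$, so that $\frac12I\preceq\Sigma\preceq\lambda I$ near the curve. Writing $\E_s$ for expectation under $P_{\theta(s)}$, we have
\begin{equation}\label{eq:mgf}
0\le\Lambda(\eta):=\log\E_se^{\ip\eta X}\le\lambda\|\eta\|^2/2\qquad\text{for }\|\eta\|<1 .
\end{equation}

\begin{lemma}[Empirical curvature]\label{lem:curv}
If $n\ge Cd$, then with probability at least $1-Ce^{-cn}$,
\[
\hE_s\big[e^{\ip\tau U}UU^\top\big]\succeq c\,e^{-C\|\tau\|}I\qquad\text{for all }\tau\in\R^{d+1}.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$ we have $\frac12\le\E_s\ip uU^2\le\lambda$, and $\E_s\ip uU^4\le C$ by \eqref{eq:mgf}. By the Paley--Zygmund inequality, $|\ip uU|\ge\frac12$ with probability at least $3c_0$, for some $c_0>0$. By Chebyshev's inequality, $\ip\tau U<-K\|\tau\|$ with probability at most $c_0$, where $K=\sqrt{\lambda/c_0}$. So each event
\[
\big\{|\ip uU|\ge\tfrac12\ \text{ and }\ \ip\tau U\ge-K\|\tau\|\big\}
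\]
has probability at least $2c_0$. These events are Boolean combinations of three halfspaces, so they form a class of VC dimension $O(d)$. By the Vapnik--Chervonenkis inequality \cite{VC}, with the stated probability they all have empirical frequency at least $c_0$. In that case $\hE_s[e^{\ip\tau U}\ip uU^2]\ge\frac{c_0}{4}e^{-K\|\tau\|}$ for all $u$ and $\tau$.
\end{proof}

We will also use an elementary fact twice. Suppose that a differentiable convex function $L$ is $\sigma$-strongly convex on the ball of radius $\frac12$ around $\tau^\circ$, and that $\|\nabla L(\tau^\circ)\|<\sigma/4$. Then $L$ has a unique global minimizer $\hat\tau$, and
\begin{equation}\label{eq:convex}
\|\hat\tau-\tau^\circ\|\le2\|\nabla L(\tau^\circ)\|/\sigma .
\end{equation}
Indeed, $L>L(\tau^\circ)$ on every sphere around $\tau^\circ$ whose radius exceeds this bound and is at most $\frac12$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
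Since $\|\theta'\|\le2R$, the target $\eta^\circ=\theta(t)-\theta(s)$ has norm at most $\frac14$. The error is thus always at most $2$, and we may assume $n\ge Cd$. Let $\tau^\circ=(\eta^\circ,\Lambda(\eta^\circ))$, so that $e^{\ip{\tau^\circ}{U}}=dP_{\theta(t)}/dP_{\theta(s)}$. The gradient
\[
\nabla\hat L_{s,t}(\tau^\circ)=\hE_s\big[e^{\ip{\tau^\circ}{U}}U\big]-(1-t)\hE_0U-t\hE_1U
\]
has mean zero, by the definition of $\theta(t)$. By \eqref{eq:mgf} and Assumption~\ref{as:cond},
\[
\E_s\big[e^{2\ip{\tau^\circ}{U}}\|U\|^2\big]=e^{\Lambda(2\eta^\circ)-2\Lambda(\eta^\circ)}\,\E_{P_{\theta(s)+2\eta^\circ}}\big[1+\|X\|^2\big]\le e^{\lambda/8}\big(1+\lambda d+\lambda^2/4\big).
\]
Each of $\hE_0U$ and $\hE_1U$ has total variance at most $\lambda d/n$. Hence $\E\|\nabla\hat L_{s,t}(\tau^\circ)\|^2\le Cd/n$.

On the event of Lemma~\ref{lem:curv}, the loss is $\sigma$-strongly convex on the ball of radius $\frac12$ around $\tau^\circ$, for a constant $\sigma>0$. This ball lies in the constraint set. So \eqref{eq:convex} applies except with probability $Ce^{-cn}+Cd/n$. The exceptional event contributes at most $C\sqrt{d/n}$ to the expected error, and so does its complement.
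\end{proof}

\subsection{Example: systems without a phase transition}\label{sec:example}

Let $T$ be a sum of $N$ bounded terms divided by $\sqrt N$, and let $R\asymp\sqrt N$. An error of $\eps R$ in $\theta$ is then an error of order $\eps$ in the coefficients of the energy, while the chasm has size $\KL(P_*\|Q)\asymp N$ when these coefficients differ by a constant. In this scaling, Assumption~\ref{as:smooth} follows from the absence of complex zeros of the partition function near the path.

\begin{proposition}\label{prop:zero}
Suppose that Assumption~\ref{as:cond} holds, that $\|T\|\le bR$ almost surely, and that $\E_{P_{\theta(t)}}e^{zR\ip uT}\neq0$ for all $t\in[0,1]$, all unit vectors $u$, and all complex $|z|\le\rho$. Then Assumption~\ref{as:smooth} holds with $M_j=L^jj!$ for some $L=L(b,\rho)\ge1$. For every fixed $\eps\in(0,\frac12)$ and $R\ge R_0$, extrapolated NCE reaches relative error $\eps$ with $dR^{O(\log(1/\eps))}$ samples.
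\end{proposition}

\begin{proof}
Let $a(\xi)=A(R\xi)/R^2$ and $\xi_t=\theta(t)/R$. The function $z\mapsto a(\xi_t+zu)-a(\xi_t)$ extends holomorphically to $|z|\le\rho$, with real part at most $b\rho$. By the Borel--Carath\'eodory inequality, its $j$-th Taylor coefficient has size at most $2b\rho^{1-j}$. The norm of a symmetric tensor on a Euclidean space is attained on the diagonal, so $\|\nabla^ja(\xi_t)\|\le2b\rho^{1-j}j!$. Now apply Lemma~\ref{lem:implicit}, with $m\equiv1$, to the equation $\nabla a(\xi_t)-(\mu(0)+t\Delta)/R=0$. This gives the first claim.

For these $M_j$, Taylor expansion extends every $g\in\cG$ to the complex $1/(2L)$-neighborhood of $[0,1]$, with $|g|\le2$ there. If $g$ has a zero of order $k+1$ at $0$, the Schwarz lemma and a conformal map of this neighborhood onto the disk give $|g(1)|\le2q^{k+1}$, where $q=q(L)<1$. So $\eps_k\le2q^{k+1}$, and Theorem~\ref{thm:upper} applies with $k=O(\log(1/\eps))$.
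\end{proof}

For instance, let $Q$ and $P_*$ be ferromagnetic Ising models with the same unknown couplings, at any temperature, in two positive uniform fields, and let $T$ be the rescaled magnetization. The zero-free condition holds by the Lee--Yang theorem \cite{LY}. Provided the variance satisfies Assumption~\ref{as:cond}, the difference between the fields can be estimated to any fixed accuracy from $\mathrm{poly}(N)$ observations of the magnetization alone.

\subsection{Estimating the divergence and the partition function}

NCE also estimates the log partition function. With $T$ centered under $Q$, this equals $\ip{\theta_*}{\Delta}-\KL(P_*\|Q)$, so it remains to estimate the divergence.

\begin{corollary}
Suppose that $M_{j+1}/M_j$ is eventually nondecreasing and $\sum_jM_j/M_{j+1}=\infty$. For every $\eps>0$ there is $k$ such that, for $R\ge R_0$, $O(dR^{2k-2})$ samples determine $\KL(P_*\|Q)$ to within $\eps R^2$ with probability $0.9$.
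\end{corollary}

\begin{proof}
By \eqref{eq:kl}, the divergence is $\|\Delta\|^2/2+R\ip{\Delta}{\int_0^1G}$. Let $\ell(g)=\int_0^1g$. By Theorem~\ref{thm:dc}, the only element of $\cG$ with all derivatives zero at $0$ is the zero function. So $\eps_k(\ell)\to0$ by compactness. Estimate $\Delta$ by $\hat\Delta$, and estimate $\int_0^1G$ by applying the weights of Lemma~\ref{lem:quad} to the vectors $\pi_s^{(j)}(s)$. The claim follows from \eqref{eq:jets} and Markov's inequality.
\end{proof}

A divergence as large as a power of $n$ can thus be measured to small relative error. Without structure, $n$ samples certify only $O(\log n)$ nats \cite{MS}.

\section{Analyzing eNCE with finitely many samples}\label{sec:ence}

It remains to match the exponential lower bound. With $U=(T-\mu(0),-1)$ and $\tau=(\eta,\alpha)$, the empirical version of the eNCE loss of \cite{LRRR} is
\[
\hat L_{\exp}(\tau)=\tfrac12\hE_1e^{-\ip\tau U/2}+\tfrac12\hE_0e^{\ip\tau U/2}.
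\]
As before, the centering only reparametrizes $\alpha$.

\begin{theorem}\label{thm:ence}
Under Assumption~\ref{as:cond}, let $(\hat\theta,\hat\alpha)$ minimize $\hat L_{\exp}$ over $\|\eta\|\le3R$, $\alpha\in\R$. Then $\E\|\hat\theta-\theta_*\|\le e^{CR^2}\sqrt{d/n}$.
\end{theorem}

\begin{proof}
Since $\|\theta_*\|\le2R$, the error is at most $5R$, and we may assume $n\ge Cd$. Let $\tau_*=(\theta_*,\alpha_*)$ satisfy $e^{\ip{\tau_*}{U}}=dP_*/dQ$. Then $\alpha_*=\KL(Q\|P_*)$ lies between $0$ and $\ip{\theta_*}{\Delta}$, so $\|\tau_*\|\le4R^2$. The gradient at $\tau_*$ has mean zero. By a change of measure,
\[
\E\|\nabla\hat L_{\exp}(\tau_*)\|^2\le\frac{\E_{P_*}\|U\|^2+\E_Q\|U\|^2}{16n}\le\frac{C(d+R^2)}{n}.
\]
The Hessian dominates $\frac18\hE_0[e^{\ip\tau U/2}UU^\top]$. On the event of Lemma~\ref{lem:curv}, the loss is therefore $e^{-CR^2}$-strongly convex on the ball of radius $\frac12$ around $\tau_*$. So \eqref{eq:convex} applies except with probability $Ce^{-cn}+e^{CR^2}d/n$, and the bound follows.
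\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\eps_k<\eps<\eps_{k-1}$. Theorem~\ref{thm:upper} gives $n_*\le CdR^{2k-2}$. Theorem~\ref{thm:lower}, with order $k-1$ and an accuracy strictly between $\eps$ and $\eps_{k-1}$, gives $n_*\ge cdR^{2k-2}$. If $\eps<\eps_\infty$, use Theorem~\ref{thm:ence} and Theorem~\ref{thm:lower} with $k=\infty$ in the same way. Lemma~\ref{lem:dc} determines when this case occurs. Finally, if $dR^{2k-2}\ll n\ll dR^{2k}$, the error terms in Theorems~\ref{thm:lower} and~\ref{thm:upper} both tend to zero, and the accuracy in Theorem~\ref{thm:lower} can be taken arbitrarily close to $\eps_k$.
\end{proof}

\section{Conclusion and Discussions}

We determined the number of samples needed to estimate a log-linear density ratio across a density chasm. Under the assumptions that make the population eNCE loss easy to optimize, the statistical cost can still be exponential for every estimator. The cost is polynomial at every relative accuracy exactly for quasi-analytic classes, and extrapolating a few local contrastive fits is then optimal.

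Some questions remain. The lower bounds need $d\ge2$ and a class slightly larger than an analytic one, and we do not determine the sample complexity at the thresholds $\eps_k$ themselves. The estimator needs $M$ and $R$, its constants grow quickly with $k$, and we have not tested it empirically. Finally, methods such as score matching and MCMC exploit an explicit formula for the model on a structured sample space, and our lower bounds do not limit them.

\appendix
\section*{Appendix}

Appendix~\ref{app:tools} collects facts about smoothness classes and proves Lemma~\ref{lem:dc}. Appendices~\ref{app:profile}--\ref{app:cor} contain the proofs deferred from Section~\ref{sec:lower}.

\section{Smoothness classes and proof of Lemma~\ref{lem:dc}}\label{app:tools}

\begin{theorem}[Denjoy--Carleman; {\cite[Theorems 1.3.5 and 1.3.8]{Hor}}]\label{thm:dc}
Let $N_j>0$, with $N_{j+1}/N_j$ eventually nondecreasing. Consider the smooth functions $f$ that satisfy $|f^{(j)}|\le B^{j+1}N_j$ for some $B$ and all $j\ge0$. If $\sum_jN_j/N_{j+1}=\infty$, then such a function on an interval is identically zero as soon as it vanishes with all its derivatives at one point. If the sum is finite, then some such function on $\R$ is a probability density supported in $[1,2]$.
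\end{theorem}

For a weight sequence, $i\mapsto\log m_{i+1}$ is convex and vanishes at $0$, so it is superadditive. Therefore
\begin{equation}\label{eq:weights}
m_p\,m_{j_1}\cdots m_{j_p}\le m_j\qquad\text{whenever }j_1+\dots+j_p=j\text{ and all }j_i\ge1 .
\end{equation}
Since $m_p\ge1$, the same holds without the factor $m_p$.

\begin{lemma}[A smoother bump]\label{lem:bump}
Let $M$ be regular with $\sum_jM_j/M_{j+1}<\infty$. There are a weight sequence $m\prec M$ with $\rho_j/r_j\to0$, a constant $B_0$, and a probability density $\psi$ supported in $[1,2]$, such that $|\psi^{(j)}|\le B_0^{j+1}j!\,m_j$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We have $\sum_j1/(jr_j)<\infty$. Choose positive $W_j$ increasing to infinity with $\sum_jW_j/(jr_j)<\infty$. Let $\rho_1=1$ and $\rho_j=\max\{1,\max_{2\le i\le j}r_i/W_i\}$. This sequence is nondecreasing, and $\sum_j1/(j\rho_j)<\infty$. For each fixed $i_0$, $\limsup_j\rho_j/r_j\le1/W_{i_0}$, because $r_j$ increases to infinity. Hence $\rho_j/r_j\to0$. Since $M_j=M_1j!\,r_2\cdots r_j$, it follows that $m\prec M$. Now apply Theorem~\ref{thm:dc} with $N_j=j!\,m_j$.
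\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dc}]
If the series diverges, Theorem~\ref{thm:dc} applied to $g'$, with $N_j=M_{j+1}$, shows that $\eps_\infty=0$. If it converges, take $g'(t)=c\,\psi(t+1)$ with $\psi$ from Lemma~\ref{lem:bump}. Since $m\prec M$, we have $g\in\cG$ for small $c>0$. All derivatives of $g$ vanish at both endpoints, so $\eps_\infty\ge c$.
\end{proof}

The next lemma is a quantitative form of Komatsu's implicit function theorem \cite{Kom}. We include the proof because we need a constant that is uniform in $R$ and in the dimension.

\begin{lemma}[Implicit functions]\label{lem:implicit}
Let $m$ be a weight sequence. Let $H$ be a smooth map from an open subset of $\R\times\R^q$ to $\R^q$, and let $\zeta(t)$ be a smooth solution of $H(t,\zeta(t))=0$. Suppose that at the point $(t_0,\zeta(t_0))$,
\[
\|(\partial_\zeta H)^{-1}\|\le K\qquad\text{and}\qquad\|D^pH\|\le K^pp!\,m_p\quad\text{for all }p\ge1 .
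\]
Then $\|\zeta^{(j)}(t_0)\|\le L^jj!\,m_j$ for all $j\ge1$, where $L$ depends only on $K$.
\end{lemma}

\begin{proof}
Let $\omega_j$ be the $j$-th Taylor coefficient of $t\mapsto(t,\zeta(t))$ at $t_0$. Then $\|\omega_1\|\le1+K^2$. For $j\ge2$ the first component of $\omega_j$ is zero, and the vanishing of the $j$-th coefficient of $H(t,\zeta(t))$ gives
\[
\|\omega_j\|\le K\sum_{p\ge2}K^pm_p\sum_{\substack{j_1+\dots+j_p=j\\ j_i\ge1}}\|\omega_{j_1}\|\cdots\|\omega_{j_p}\| .
\]
Let $b(x)=\sum_{j\ge1}b_jx^j$ solve $b=(1+K^2)x+K\sum_{p\ge2}(Kb)^p$. Induction and \eqref{eq:weights} give $\|\omega_j\|\le m_jb_j$. By the analytic implicit function theorem, $b$ converges near $0$. Hence $b_j\le L^j$ for some $L=L(K)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Let $f_0$ be the derivative of a function that attains $\eps_k$. Choose $\delta>0$ with $(1-3\delta)\eps_k>\eps$. We will construct $f_1\in C^\infty(\R)$ that satisfies (b) and (c), is as close as we like to $f_0$ uniformly on $[0,1]$, and obeys
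\begin{equation}\label{eq:slack}
|f_1|\le(1+2\delta)M_1\ \text{ on }\R,\qquad|f_1^{(j)}|\le(1+2\delta)M_{j+1}\ \text{ on }[0,1]\text{ for all }j .
\end{equation}
Then $f=(1-3\delta)f_1$ satisfies (a)--(d).

\paragraph{Finite $k$.}
Take $m\equiv1$, which satisfies $m\prec M$ because $r_j\to\infty$. By Cauchy's estimates, (b) holds for any entire function that is bounded on the strip $|\operatorname{Im}z|\le1$.

Let $p$ be a Bernstein polynomial of $f_0$ of large degree. The derivatives of $p$ are averages of scaled finite differences of $f_0$, so $|p^{(j)}|\le M_{j+1}$ on $[0,1]$ for every $j$. Moreover, $p\to f_0$ in $C^k[0,1]$ as the degree grows.

Choose $r>0$ with $|p|\le(1+\delta)M_1$ on $I=[-r,1+r]$. Let $p_\sigma$ be the convolution of $p\mathbf 1_I$ with the $N(0,\sigma^2)$ density. It is entire, it is bounded on the strip, and $|p_\sigma|\le(1+\delta)M_1$ on $\R$.

As $\sigma\to0$, $p_\sigma\to p$ uniformly on the complex $r/4$-neighborhood of $[0,1]$. Indeed, the Gaussian convolution of the polynomial $p$ itself converges locally uniformly. The contribution of $x\notin I$ tends to zero, because there $|\operatorname{Re}z-x|\ge3r/4$ while $|\operatorname{Im}z|\le r/4$. By Cauchy's estimates and $m\prec M$, for small $\sigma$ we have
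\[
|(p_\sigma-p)^{(j)}|\le o(1)\,j!\,(4/r)^j\le\delta M_{j+1}\qquad\text{on }[0,1],\text{ for all }j\ge0\text{ at once.}
\]

It remains to restore the $2k$ endpoint conditions. By Hermite interpolation, there are $2k$ fixed functions of the form $(\text{polynomial})\cdot e^{-t^2}$ that are dual to these conditions. Each is entire and bounded on the strip, so its $j$-th derivative is at most $CM_{j+1}$ on $\R$. The endpoint derivatives of $p_\sigma$ of order less than $k$ can be made as small as we like. Subtracting the corresponding combination from $p_\sigma$ gives $f_1$.

\paragraph{Infinite $k$.}
Here $\eps_\infty>0$, so Lemmas~\ref{lem:dc} and~\ref{lem:bump} provide $m$ and $\psi$. Extend $f_0$ by zero to a smooth function on $\R$. For $0<\sigma<\frac13$, let
\[
u_\pm(t)=\int f_0(t\mp\sigma x)\,\psi(x)\,dx,\qquad\chi(t)=\int_{3t}^\infty\psi(x)\,dx,\qquad f_1=\chi u_++(1-\chi)u_- .
\]
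The cutoff $\chi$ takes values in $[0,1]$, equals $1$ for $t\le\frac13$, and equals $0$ for $t\ge\frac23$. It satisfies $|\chi^{(i)}|\le(3B_0)^ii!\,m_i$. Hence $f_1$ vanishes outside $[\sigma,1-\sigma]$, which is (c). Also $|f_1|\le M_1$, and $f_1\to f_0$ uniformly as $\sigma\to0$.

Putting the derivatives on $\psi$ gives $|u_\pm^{(j)}|\le\sigma^{-j}B_0^{j+1}j!\,m_j$. Leibniz's rule and \eqref{eq:weights} then give (b).

Putting the derivatives on $f_0$ instead gives $|u_\pm^{(j)}|\le M_{j+1}$. Thus $|f_1^{(j)}|\le M_{j+1}+S_j$, where
\[
S_j=\sum_{i=1}^j\binom ji\sup|\chi^{(i)}|\,\sup|(u_+-u_-)^{(j-i)}| .
\]
Since $M_{j+1}/M_{j+1-i}\ge\frac{j!}{(j-i)!}\,r_{j+2-i}\cdots r_{j+1}$, we have
\[
\frac{S_j}{M_{j+1}}\le2\sum_{i=1}^j\frac{(3B_0)^im_i}{r_{j+2-i}\cdots r_{j+1}} .
\]
For fixed $i$, the summand tends to zero as $j\to\infty$. It is at most $(3B_0)^im_i/(r_2\cdots r_{i+1})$, which is summable because $\rho_i/r_i\to0$. By dominated convergence there is $j_0$, independent of $\sigma$, with $S_j\le\delta M_{j+1}$ for $j\ge j_0$. For each of the finitely many $j<j_0$, $S_j\to0$ as $\sigma\to0$. So \eqref{eq:slack} holds for small $\sigma$.\qed

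\section{Proof of Lemma~\ref{lem:member}}\label{app:member}

Write $w=(y,z)$, so that $|yzF|\le M_1\|w\|^2/2$. Gaussian integration gives
\[
\Psi(t,\zeta)\ge\|\zeta\|^2/4-\log2,\qquad\Psi(t,0)\le-\log(1-M_1).
\]
The function $\Psi(t,\cdot)$ has a positive definite Hessian. So it has a unique minimizer, which is smooth in $t$ and satisfies $\|\zeta(t)\|\le C$.

\paragraph{Assumption~\ref{as:cond}.}
Every tilt of $h_v$ is integrable. Moving the parameter $\phi(t)$ by at most $1$ translates $x'$ and moves $\zeta$ by at most $1$. By Lemma~\ref{lem:profile}(b), $|F(t,y)-f(t)|\le B|y|/R$, and hence
\[
\big|e^{-yzF(t,y)}-e^{-yzf(t)}\big|\le\frac{B\,y^2|z|}{R}\,e^{M_1\|w\|^2/2}.
\]
Uniformly over $t\in[0,1]$ and bounded $\zeta$, the covariance of $w$ under \eqref{eq:local} is therefore within $C/R$ of the covariance of a Gaussian with precision matrix
$\left(\begin{smallmatrix}1&f(t)\\f(t)&1\end{smallmatrix}\right)$.
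The covariance of $x'$ is the identity on its subspace. So $\|\Sigma^{-1}-I\|\le|f(t)|+C/R\le(1-\delta/2)M_1$ for large $R$.

\paragraph{Assumption~\ref{as:smooth}.}
The curve $\zeta(t)$ solves $H(t,\zeta)=0$, where
\[
H(t,\zeta)=\E_\gamma\big[w\exp\big(-yzF(t,y)+\ip\zeta w\big)\big].
\]
At a solution, $\partial_\zeta H$ is $e^{\Psi}$ times the covariance of $w$. Hence $\|(\partial_\zeta H)^{-1}\|\le2$.

Lemma~\ref{lem:profile}(b) gives $|\partial_t^iF|\le B^ii!\,m_i$ for $i\ge1$, uniformly in $y$ and $R$. By the chain rule,
\[
\frac{\partial_t^ie^{-yzF}}{i!}=e^{-yzF}\sum_{p=1}^i\frac{(-yz)^p}{p!}\sum_{\substack{i_1+\dots+i_p=i\\ i_l\ge1}}\ \prod_{l=1}^p\frac{\partial_t^{i_l}F}{i_l!}.
\]
Let $\nu=(1-M_1)/2$. We have $|yz|^p/p!\le\nu^{-i}e^{\nu|yz|}$ for $p\le i$, and $i$ has fewer than $2^i$ compositions. With \eqref{eq:weights}, this gives
\[
|\partial_t^ie^{-yzF}|\le(2B/\nu)^i\,i!\,m_i\,e^{(M_1+\nu)\|w\|^2/2}.
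\]
Taking $l$ derivatives in $\zeta$ contributes a factor $\|w\|^l\le l!\,e^{\|w\|}$. Since $M_1+\nu<1$ and $\zeta$ is bounded, integration against $\gamma$ yields
\[
\|\partial_t^i\partial_\zeta^lH\|\le C(2B/\nu)^i\,i!\,l!\,m_i .
\]
Summing over $i+l=p$ with binomial coefficients gives $\|D^pH\|\le K^pp!\,m_p$ for all $p\ge1$, with $K$ independent of $R$ and $t$.

Lemma~\ref{lem:implicit} and $m\prec M$ now give $\|\zeta^{(j)}\|\le L^jj!\,m_j\le CM_j$, with one constant $C$ for all $j$. For $j\ge2$ and $R\ge2C/\delta$,
\[
\|\theta^{(j)}(t)\|\le R\,|f^{(j-1)}(t)|+\|\zeta^{(j)}(t)\|\le(1-\delta/2)\,RM_j .
\]
This completes the proof.\qed

\section{Proofs of Corollaries~\ref{cor:source} and~\ref{cor:oracle}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Take $M_j=(j!)^2/2$. This sequence is regular, and $\eps_\infty>0$ by Lemma~\ref{lem:dc}. The proof of Theorem~\ref{thm:lower} with $d=2$ and $k=\infty$ gives the error bound for the two problems $v=\pm e_2$.

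Let $\Theta$ be the ball of radius $2R$, which contains $0$ and $\theta_*$. For $\theta\in\Theta$, the law $P_\theta$ has density $e^{-V}$ proportional to $h_v(x)e^{\ip{\phi(0)+\theta}{x}}$. Here $\|\phi(0)+\theta\|\le CR$, and
\[
e^{-(1+M_1)\|x\|^2/2}\le h_v(x)\le e^{-(1-M_1)\|x\|^2/2}.
\]
So the density is at most $Ce^{-c\|x\|^2}$ for $\|x\|\ge CR$, and $\E_\theta\|x\|^3\le CR^3$. It follows that $A$ is $CR$-Lipschitz on $\Theta$. Likewise, the matrix $\E_\theta[(x,-1)(x,-1)^\top]$ has norm at most $CR^2$ and is $CR^3$-Lipschitz in $\theta$, and so are its singular values.

For the smallest singular value, note that $\|\nabla^2V(x)\|\le C(1+\|x\|/R)$. The Cram\'er--Rao inequality for the location family gives $\Sigma(\theta)\succeq(\E_\theta\nabla^2V)^{-1}\succeq cI$. Hence, for every unit vector $(u,u_0)$,
\[
\E_\theta(\ip ux-u_0)^2\ge c\|u\|^2+(\ip{u}{\mu(\theta)}-u_0)^2\ge c'/R^2 .\qedhere
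\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Fix $d$, $n$, $R$ and $v$. Let the sample space be $\{1,\dots,S\}$ with uniform noise, and draw the table $T(1),\dots,T(S)$ independently from $Q_v$. We let $S\to\infty$.

The Laplace transform of $Q_v$ is entire. By the uniform law of large numbers, the Laplace transform of the table converges to it almost surely, locally uniformly on $\mathbb C^d$. So the mean map $\mu_S$ converges to $\mu$ uniformly on a complex neighborhood of any compact set of real parameters. The curve $\theta(t)$ is analytic, and $\nabla\mu$ is invertible along it. By the holomorphic implicit function theorem, for large $S$ the equation $\mu_S(\theta_S(t))=\mu_S(0)+tRe_1$ has a solution $\theta_S$ that converges to $\theta$ uniformly on a complex neighborhood of $[0,1]$. By local uniqueness, $\theta_S$ is real on $[0,1]$ and $\theta_S(0)=0$.

Cauchy's estimates give $\|\theta_S^{(j)}-\theta^{(j)}\|\le o(1)L^jj!$, where $L$ may depend on $R$. Since $M$ is regular, this is $o(1)M_j$ uniformly in $j$. By the slack in Lemma~\ref{lem:member}, the finite problem with data parameter $\theta_S(1)$ lies in $\cC(M,d,R)$ with probability tending to $1$. When it does not, set the data parameter to $0$.

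Now consider an ideal experiment. In it, the $n$ data points are distinct uniform labels, their table entries are drawn from $P_v$, and all other entries are drawn from $Q_v$. Changing $n$ entries does not affect the limits above. So under the ideal law, the likelihood ratio of the real experiment to the ideal one tends to $1$ in probability, and their total variation distance tends to $0$.

In the ideal experiment, each evaluation at a new point returns a fresh sample from $Q_v$. The learner can therefore be simulated from $n$ samples of each of $P_v$ and $Q_v$, and the proof of Theorem~\ref{thm:lower} applies to it. The right side of \eqref{eq:loss} is bounded, and $\theta_S(1)\to\theta_*$. Since $g(1)-C/R>\eps$ strictly, the bound passes to the real experiment for large $S$, averaged over $v$ and over the tables in $\cC(M,d,R)$. It thus holds for at least one such table.
\end{proof}

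\end{document}
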